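# A Self-Calibrating Empirical Risk Minimization Framework for N-Tuples Weak Supervision with Unknown Class-Prior and Unknown Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** N-tuples learning trains a binary classifier from unlabeled instances and from tuples whose hidden labels satisfy a constraint. Existing unbiased risk estimators take both the constraint and the class-prior as inputs, and estimating the prior usually requires an assumption such as irreducibility. We prove that this obstacle is peculiar to positive-unlabeled learning. Under every other constraint, and for any two distinct class-conditional distributions, the data determine the prior up to renaming the classes. They almost determine the constraint as well: at most two models explain the data, and knowing whether the constraint is monotone selects one. Building on this classification, we construct an empirical risk minimizer that is given neither the prior nor the constraint. It attains the parametric rate, and the missing information costs an additive term that does not depend on the hypothesis class. We also prove a distribution-free learnability dichotomy and a lower bound with nearly the same exponent. Finally, in four representative tasks, unlabeled data are unnecessary for identifying the prior exactly when $N\ge3$.

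**Index Terms:** Weakly-supervised learning, N-tuples learning, class-prior estimation, identifiability.

## I. Introduction

Many weakly-supervised methods rewrite the classification risk in terms of observable distributions. Positive-unlabeled (PU) learning [2] is the basic pointwise example, and similar-unlabeled learning [3] and comparison learning [4] are pairwise examples. Huang, Li, Hua and Yang [1] unified such problems. In their model, $N$ independent instances are observed conditionally on their labels belonging to a prescribed set. Every coefficient of the resulting risk is computed from this set and from the class-prior.

A learner without labels rarely knows the prior. In PU learning it cannot be identified without an extra assumption, most commonly irreducibility [5]. The usual reduction to mixture proportion estimation [3] violates irreducibility already for similar pairs [6]. Alternatives require information about the supremum of the posterior [7], conditionally independent features [8], the frequencies of different annotations [9], or confidence scores [10].

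Other results use the grouping itself. Three instances known to share a class identify a two-component mixture [11], [12]. Likelihood methods can be run without a prior when the constraint is given [13], which leaves open whether their target is identifiable. Wang, Tsamoura and Roth [14] allow an unknown rule for combining labels, under realizability and unambiguity conditions. To our knowledge, no earlier result determines which constraints reveal the prior, or what can be recovered for arbitrary overlapping classes when the constraint is also unknown.

In this work, we answer both questions for the entire model of [1]. A hard constraint accepts each label vector with probability zero or one. Changing the prior while preserving the data almost always destroys this property, and we characterize all exceptions. Table I summarizes the outcome.

**Table I. Remaining ambiguity, up to renaming the classes**

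| Observed | Known in advance | Ambiguity |
|---|---|---|
| Tuples and unlabeled data | Nothing | At most two models, except for PU |
| Tuples and unlabeled data | The constraint, or only whether it is monotone | None, except for PU |
| The above and the acceptance rate | Nothing | None |
| Tuples only | Which of the four tasks of [1] is used | None for $N\ge3$; possibly a continuum for $N=2$ |

Our contributions are the following.

- **Complete Identifiability Theory:** Theorem 1 describes all models that generate the same data. It assumes only that the two classes have different distributions.
- **Learning Guarantees:** Theorems 3 and 4 give parametric and distribution-free error bounds without the prior or the constraint. Theorem 5 limits how far these bounds can be improved.
- **Specific Applications:** For the four tasks of [1], we obtain the prior from moments of order at most two. Theorem 6 shows that triples carry information that pairs do not.

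## II. Preliminaries

We write $1$ for the positive label and $0$ for the negative label. Let $p$ be the distribution of an instance, $\eta(x)=\mathbb P(y=1\mid x)$ the posterior, and $\tau=\mathbb E_p\eta$ the class-prior. The class-conditional distributions are $p_+=\eta p/\tau$ and $p_-=(1-\eta)p/(1-\tau)$. Except in Theorem 4, we assume that $\eta$ is not almost surely constant. Equivalently, $0<\tau<1$ and $p_+\ne p_-$.

For a classifier $g$ in a class $\mathcal G$, put $\ell_y(x)=\ell(g(x),y)$ and $L=\ell_1-\ell_0$. Its risk is

$$R(g)=\mathbb E_p[\tau\ell_1+(1-\tau)\ell_0]+\operatorname{Cov}_p(L,\eta).\tag{1}$$

Let $g^*$ minimize $R$ over $\mathcal G$. As usual, we assume that optima over function classes are attained and that the relevant suprema are measurable.

## III. Self-Calibrating Framework

This section first determines what the observable distributions reveal. It then derives a risk estimator and bounds its error.

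### A. Generation Process of Training Data

A *constraint* is a nonempty proper subset $S\subset\{0,1\}^N$, denoted by $\mathcal Y^{\rm sub}$ in [1].

**N-tuples data:** Draw $N$ independent labeled instances, condition on their label vector lying in $S$, and discard the labels. Call the resulting distribution $p_n$. We observe $n_b$ independent tuples from $p_n$.

**Pointwise unlabeled data:** We independently observe $n_u$ instances from $p$.

Empirical means over the two samples are written $\widehat{\mathbb E}_b$ and $\widehat{\mathbb E}_u$.

We use the multilinear extension of $S$, a standard tool in Boolean analysis [15]:

$$F_S(t)=\sum_{y\in S}\prod_{j=1}^Nt_j^{y_j}(1-t_j)^{1-y_j}.$$

It equals the indicator of $S$ on $\{0,1\}^N$, and $0<F_S<1$ on $(0,1)^N$. Scalars added to vectors act on every coordinate, and $z^A=\prod_{j\in A}z_j$. Define the *acceptance rate* $Z=F_S(\tau,\dots,\tau)$ and coefficients $c_A=c_A(S,\tau)$ by

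$$F_S(\tau+z)/Z=\sum_{A\subseteq[N]}c_Az^A.$$

Since $F_S$ is not constant, $c_A\neq0$ for some nonempty $A$.

**Lemma 1.** *The density of $p_n$ with respect to $p^{\otimes N}$ is $F_S(\eta(x_1),\dots,\eta(x_N))/Z$. For bounded functions $\phi_j$ with $\mathbb E_p\phi_j=0$,*

$$\mathbb E_{p_n}\prod_{j\in A}\phi_j(x_j)=c_A\prod_{j\in A}\operatorname{Cov}_p(\phi_j,\eta).\tag{2}$$

Appendix A contains the proof.

### B. Identifiability of the Prior and the Constraint

A *model* is a triple $(S,p,\eta)$. Two models are *equivalent* if they have the same $p$ and $p_n$. Renaming the classes gives the *flip* $(\bar S,p,1-\eta)$, where $\bar S=\{1-y:y\in S\}$. A model is always equivalent to its flip.

A constraint is *increasing* if it is closed under changing labels from $0$ to $1$. It is *monotone* if $S$ or $\bar S$ is increasing. Two constraints have the same *type* if both are monotone or neither is.

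A constraint is *pure* if $S$ or $\bar S$ equals $\{y:y_j=1\text{ for all }j\in B\}$ for some nonempty $B$. Such a tuple consists of independent examples of one class and independent unlabeled examples. Thus pure constraints are exactly PU learning and its mirror image.

Finally, for constraints $S,U$ and $0<u<1$, call $S$ a *$u$-thinning* of $U$ if

$$F_S(ut)=cF_U(t)\quad\text{identically, for some }c>0.\tag{3}$$

**Lemma 2.** *If (3) holds, then $U$ is the upward closure of $S$. All minimal elements of $U$ have the same number $k\ge1$ of ones, and $c=u^k$. Moreover, one of the following holds.*

*(a) $S=U$ is pure.*

*(b) Neither constraint is pure, $S$ is not monotone, and $U$ determines both $S$ and $u$.*

The proof appears in Appendix B. We can now state the main result.

**Theorem 1.**

*(i) Two models are equivalent if and only if, after possibly flipping either one and exchanging them, they coincide or have the form $(U,p,\eta)$ and $(S,p,u\eta)$, where $S$ is a $u$-thinning of $U$.*

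*(ii) Suppose that the constraint of a model is not pure. Up to flips, at most one other model is equivalent to it. If that model exists, its constraint has the opposite type.*

*(iii) Every model with a pure constraint is equivalent to models with the same constraint and a continuum of priors.*

Appendix C proves the theorem. Part (iii) is the familiar ambiguity of PU learning [5]. Part (ii) shows that, in every other case, one bit can replace both the prior and the full description of the constraint.

For large $N$, even this bit is rarely needed. A thinning pair is determined by a family of sets of equal size. Hence at most $4N\,2^{\binom N{\lfloor N/2\rfloor}}$ of the $2^{2^N}-2$ constraints belong to such a pair or its flip.

**Corollary 1.** *If $S$ is known, then $(p_n,p)$ determines $(\tau,p_+,p_-)$ if and only if $S$ is not pure. When $\bar S=S$, this is understood up to the flip.*

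**Corollary 2.** *For every unknown constraint, $(p_n,p,Z)$ determines the model up to the flip.*

Corollary 1 restates (ii) and (iii). Corollary 2 holds because thinning multiplies $Z$ by $u^k<1$.

In particular, suppose each tuple of independent instances comes with the value of an unknown nonconstant function of its binary labels, as in [14]. Applying Corollary 2 to the level sets shows that the function and the posterior are identifiable up to the flip. Neither realizability nor an unambiguity condition is needed.

### C. Risk Estimator for the Proposed Method

A *probe* is a function $\psi:\mathcal X\to[0,1]$. Put $\phi=\psi-\mathbb E_p\psi$ and

$$\sigma=\operatorname{Cov}_p(\psi,\eta)=\tau(1-\tau)(\mathbb E_{p_+}\psi-\mathbb E_{p_-}\psi).$$

Any probe with $\sigma\ne0$ will do, and Lemma 4 below finds one from the data. By (2), the observable moments are

$$m_A:=\mathbb E_{p_n}\prod_{j\in A}\phi(x_j)=c_A(S,\tau)\sigma^{|A|}.\tag{4}$$

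Call $(S,\tau,\sigma)$ a *parameter* if $0<\tau<1$ and $|\sigma|\le\tau(1-\tau)$. Its flip $(\bar S,1-\tau,-\sigma)$ has the same moments. The polynomial $\sum_Am_Az^A$ has constant term $1$ and vanishes at $z=(y-\tau)/\sigma$ for $y\notin S$. Therefore

$$\mu:=\max_{A\neq\emptyset}|m_A|\ge(|\sigma|/2)^N.\tag{5}$$

**Theorem 2.** *Suppose $m_A\ne0$ and $j\in A$, and let $w=\prod_{i\in A\setminus\{j\}}\phi(x_i)$. Then*

$$R(g)=\mathbb E_p[\tau\ell_1+(1-\tau)\ell_0]+\frac{\sigma}{m_A}D(g),\tag{6}$$

*where $D(g)=\mathbb E_{p_n}[wL(x_j)]-m_{A\setminus\{j\}}\mathbb E_pL$.*

See Appendix D for the proof. For $A=\{j\}$, this is the risk in Theorem 3 of [1]. Larger sets also cover the cases in which the mixing matrix of [1] is rank deficient. The only unobservable quantities in (6) are $\tau$ and $\sigma$, which we fit from (4).

**Algorithm 1: Self-calibrating empirical risk minimization**

**Input:** The two samples, a probe $\psi$, a tolerance $\varepsilon$, and a family $\mathcal C$ of constraints of one type.

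1. Set $\hat\phi=\psi-\widehat{\mathbb E}_u\psi$ and $\hat m_A=\widehat{\mathbb E}_b\prod_{j\in A}\hat\phi(x_j)$.
2. Choose any parameter $(\hat S,\hat\tau,\hat\sigma)$ with $\hat S\in\mathcal C$ whose moments are all within $\varepsilon$ of the $\hat m_A$.
3. Choose a nonempty $A$ maximizing $|\hat m_A|$, and let $j=\min A$.
4. Form $\widehat R$ from (6), using empirical means and $\hat\phi,\hat m,\hat\tau,\hat\sigma$.

**Output:** A minimizer $\hat g$ of $\widehat R$ over $\mathcal G$, or an arbitrary classifier if a step is undefined.

The family $\mathcal C$ may be a single known constraint, all increasing constraints, or all non-monotone constraints.

### D. Estimation Error Bound

We first need a stable form of Theorem 1.

**Lemma 3.** *There are constants $2^{N+2}\le K_N\le2^{N^{O(1)}}$ with the following property. Let $(S,\tau,\sigma)$ and $(S',\tau',\sigma')$ be parameters whose moments differ by at most $2\varepsilon$. Suppose that $S$ is not pure, $S'$ has the same type, $\sigma\ne0$, and*

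$$\zeta:=K_N\,\varepsilon\,|\sigma|^{-N}\le|\sigma|.\tag{7}$$

*Then, after possibly flipping one parameter, $S'=S$, $|\tau'-\tau|\le\zeta$ and $|\sigma'/\sigma-1|\le\zeta$.*

The proof is given in Appendix E.

**Assumptions:**

- The loss is $\rho$-Lipschitz in its first argument, and $0\le\ell(g(x),y)\le C_\ell$ for $g\in\mathcal G$.
- Under every distribution, the Rademacher complexity of $\mathcal G$ on $n$ points is at most $C_{\mathcal G}/\sqrt n$.

**Theorem 3.** *Let $S\in\mathcal C$ be non-pure, and let the probe be independent of the samples. Suppose that (7) holds with*

$$\varepsilon\ge\varepsilon_0:=\sqrt{\frac{2\ln(2^{N+4}/\delta)}{n_b}}+N\sqrt{\frac{\ln(16/\delta)}{2n_u}}.$$

*Put $\kappa=|\sigma|/\mu$. With probability at least $1-\delta$, the true model or its flip satisfies $\hat S=S$, $|\hat\tau-\tau|\le\zeta$, and*

$$R(\hat g)-R(g^*)\le\rho C_{\mathcal G}\left(\frac{11\kappa}{\sqrt{n_b}}+\frac{11\kappa+4}{\sqrt{n_u}}\right)+5C_\ell\,\zeta.\tag{8}$$

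*The flip cannot occur if $\bar S\notin\mathcal C$. If the tuples instead come from a distribution within total variation $\xi$ of $p_n$, the same statement holds with $\varepsilon\ge\varepsilon_0+2\xi$.*

Appendix F contains the proof. For $\varepsilon=\varepsilon_0$, both the prior and the risk converge at the rate $O(n_b^{-1/2}+n_u^{-1/2})$.

To interpret $\kappa$, let $\alpha_j$ be the probability that position $j$ of a tuple is positive. Then $m_{\{j\}}=(\alpha_j-\tau)\sigma/(\tau(1-\tau))$, so $\kappa\le\tau(1-\tau)/|\alpha_j-\tau|$. This is the size of the coefficient in the known-prior risk of [1]. For a given probe, calibration therefore adds only the last term of (8), which does not involve $C_{\mathcal G}$.

**Lemma 4.** *Let $\Psi$ be a class of probes with Rademacher complexity at most $C_\Psi/\sqrt n$ under every distribution, and let $\gamma=\sup_\Psi|\sigma(\psi)|$. Given at least $n$ tuples and $n$ unlabeled instances, let $\hat\psi$ maximize $\max_{A\ne\emptyset}|\hat m_A(\psi)|$. There is an absolute constant $C$ such that, if*

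$$\varepsilon_1:=CN^{3/2}\,\frac{C_\Psi+\sqrt{\ln(2/\delta)}}{\sqrt n}\le\frac14\sup_\Psi\mu(\psi),$$

*then $|\sigma(\hat\psi)|\ge\gamma/2$ with probability at least $1-\delta$.*

This is proved in Appendix G.

We next remove all separation assumptions. If $\eta$ is constant, the data cannot reveal the majority class, so a distribution-free learner must be told which class it is. We call that class positive.

**Theorem 4.** *Use the zero-one loss, let $\mathcal G$ be a $\{0,1\}$-valued class of VC dimension $d\ge1$, and put $n=\min(n_b,n_u)$.*

*(i) Let $\mathcal C$ consist of non-pure constraints of one type. There is a learner such that, for every $S\in\mathcal C$ and every $(p,\eta)$ with $1/2\le\tau<1$, with probability at least $1-\delta$,*

$$R(\hat g)-R(g^*)\le C_N\left(\frac{d+\ln(2/\delta)}{n}\right)^{1/(2N+2)}.$$

*Here $C_N$ depends only on $N$, and flips are treated as in Theorem 3.*

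*(ii) For every pure constraint, even a known one, every learner has expected excess risk at least $1/20$ for some distribution with $\tau\ge1/2$. This holds at all sample sizes, for the class of all classifiers on two points.*

Appendix H proves this dichotomy. The next result shows that its exponent must decay like $1/(2N)$, even for a problem that is easy when the prior is known.

**Theorem 5.** *Let $N\ge3$ and $S=\{y:y_1=1,\ y_2+\dots+y_N\text{ is even}\}$. Let $p$ be uniform on $\{0,1\}$, and let $\mathcal G$ contain all classifiers. For $0<s\le1/10$, put*

$$\theta=\min\left\{\frac s2,\ \frac{(3s)^{2-N}}{10N\sqrt{n_b}}\right\}.$$

*There are two posteriors, each with $\tau\ge1/2$ and with $\sigma\ge s/5$ for the probe $\psi(x)=x$, such that every learner knowing $S$ and $p$ has expected excess zero-one risk at least $\theta/8$ for one of them. In particular, the minimax excess risk is at least $n_b^{-1/(2N-2)}/160$.*

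See Appendix I for the proof. Here $x_1\sim p_+$, so PU learning attains $O(n_b^{-1/2})$ when the prior is known. Thus calibration can require exponentially many samples in $N$, and the power $N$ of $1/|\sigma|$ in (8) cannot be reduced below $N-2$.

## IV. Applying the Framework to Specific N-Tuples Tasks

The tasks of [1] need only low-order moments when the constraint is known. Let $N\ge2$ and $\sigma\neq0$, and write $\bar\tau=1-\tau$, $m_j=m_{\{j\}}$ and $m_{12}=m_{\{1,2\}}$. Call a model *unambiguous* if it is equivalent only to itself and its flip, among models with arbitrary constraints. Appendix J proves the four corollaries.

### A. Case 1: N-tuples comparisons and unlabeled learning

Here $S=\{y:y_1\ge\dots\ge y_N\}$.

**Corollary 3.** *Every such model is unambiguous, and $\tau=m_1/(m_1-m_N)$.*

### B. Case 2: N-tuples similarities and unlabeled learning

Here $S=\{\mathbf 0,\mathbf 1\}$.

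**Corollary 4.** *Every such model is unambiguous, and*

$$\frac{m_1^2}{m_{12}-m_1^2}=\frac{(\tau^{N-1}-\bar\tau^{N-1})^2}{(\tau\bar\tau)^{N-2}}.$$

*The right side is strictly increasing in $|\tau-1/2|$.*

### C. Case 3: Mixed-class N-tuples and unlabeled learning

Here $S=\{0,1\}^N\setminus\{\mathbf 0,\mathbf 1\}$.

**Corollary 5.** *Every such model is unambiguous if $N\ge3$. For all $N\geq2$,*

$$-\frac{m_1^2}{m_{12}}=\frac{(\tau^{N-1}-\bar\tau^{N-1})^2}{(\tau^{N-2}+\bar\tau^{N-2})(1-\tau^N-\bar\tau^N)}.$$

*The right side is strictly increasing in $|\tau-1/2|$.*

### D. Case 4: Not-all-negative N-tuples and unlabeled learning

Here $S=\{0,1\}^N\setminus\{\mathbf 0\}$.

**Corollary 6.** *The prior satisfies $\bar\tau^N=m_1^2/(m_1^2-m_{12})$. Up to flips, exactly one other model is equivalent. Its posterior is $\eta/2$, and its constraint requires an odd number of positives.*

Thus the bound of two models in Theorem 1 is attained by a standard task.

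## V. Removing the Pointwise Unlabeled Data

Unlabeled data are a central ingredient of [1]. We now ask whether they are needed for identifiability. Let $|y|$ be the number of ones in $y$, and let

$$f_S(r)=\sum_{y\in S}r^{|y|}.$$

We consider its complex roots, and count $\infty$ as a root when $\deg f_S<N$.

**Theorem 6.**

*(i) If $f_S$ has at least three distinct roots, then only finitely many models, with arbitrary constraints and marginals, have the same $p_n$ as $(S,p,\eta)$.*

*(ii) In Cases 1–4 with $N\ge3$ and known constraint, $p_n$ determines $(\tau,p_+,p_-)$, up to the flip in Cases 2 and 3.*

*(iii) If $N=2$ and $\eta$ is bounded away from $0$ and $1$, then for every known constraint, a continuum of priors is compatible with $p_n$.*

The proof appears in Appendix K. Case 2 of (ii) is known from mixture theory [11], [12], and is included because the same argument covers it.

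## VI. Conclusion

Within binary N-tuples learning, PU learning is the only problem whose prior cannot be recovered from a known constraint and the data. Outside PU learning, the constraint can itself be replaced by one bit while retaining the parametric rate.

These are statistical guarantees. Algorithm 1 uses $2^N$ moments and searches over constraints, and we do not claim that it is efficient for large $N$. The gap between the exponents in Theorems 4 and 5, finite-sample bounds for Theorem 6, and the multiclass problem remain open.

## Appendix

### A. Proof of Lemma 1

Given the instances, the labels are independent Bernoulli variables with means $\eta(x_j)$. They lie in $S$ with probability $F_S(\eta(x_1),\dots,\eta(x_N))$, whose mean is $Z$. Bayes' rule gives the density, which equals $\sum_Bc_B\prod_{j\in B}(\eta(x_j)-\tau)$. Multiply by $\prod_{j\in A}\phi_j(x_j)$ and integrate against $p^{\otimes N}$. All factors are centered, so only $B=A$ contributes. ∎

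### B. Proof of Lemma 2

Identify label vectors with subsets of $[N]$. For a vertex $y$, the value $F_S(uy)$ is the probability of obtaining a member of $S$ when each element of $y$ is kept independently with probability $u$. It is positive exactly when $y$ contains a member of $S$. By (3), $U$ is the upward closure of $S$.

For minimal $y$, (3) reads $u^{|y|}=c$. So all minimal elements have one size $k$, and $k\ge1$ because $U$ is proper.

If there is only one minimal element $B$, then $F_U=t^B$ and $F_S(t)=u^kF_U(t/u)=t^B$. This is (a).

Otherwise, choose an inclusion-minimal set $A$ containing at least two minimal elements of $U$. Let $B_1,\dots,B_l$ be those that it contains, and put $r=|A|-k\ge1$. A proper subset of $A$ contains at most one $B_i$. Hence, after setting the variables outside $A$ to zero,

$$F_U(t)=\sum_{i=1}^lt^{B_i}-(l-1)t^A,$$

as can be checked at the vertices. At the vertex $A$, the polynomial $F_S(t)=u^kF_U(t/u)$ therefore equals $l-(l-1)u^{-r}<1$. This value must be $0$, so $u^r=1-1/l$. Thus $U$ determines $u$, and then $S$.

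Since $A\in U\setminus S$, the set $S$ is not increasing. Since $\mathbf0\notin S$, neither is $\bar S$. Finally, a pure constraint has only one minimal element, so neither $S$ nor $U$ is pure. ∎

### C. Proof of Theorem 1

The pairs listed in (i) are equivalent by Lemma 1. Conversely, let $(S,p,\eta)$ and $(S',p,\eta')$ be equivalent, and put $h=\eta-\tau$ and $h'=\eta'-\tau'$.

*Step 1: the posteriors are affinely related.* Choose a nonempty $A$ with $c_A(S,\tau)\ne0$. Let $\phi$ be the component of $h$ orthogonal to $h'$ in $L^2(p)$. It is bounded and centered. Applying (2) in both models gives $c_A(S,\tau)\|\phi\|^{2|A|}=0$. Hence $h=bh'$ for some $b\ne0$.

Applying (2) with every $\phi_j=h'$ now gives $c_B(S,\tau)b^{|B|}=c_B(S',\tau')$ for all $B$. With $a=\tau-b\tau'$ and $c=Z/Z'$, this says

$$\eta=a+b\eta',\qquad F_S(a+bt)=cF_{S'}(t).\tag{9}$$

*Step 2: the affine map fixes an endpoint.* Flip the second model if necessary to make $b>0$. Exchange the models if necessary to make $c\le1$. Let $J=[a,a+b]$.

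For $v$ in the interior of $J$, (9) gives $0<F_S(v,\dots,v)<1$. But $F_S(\mathbf0)$ and $F_S(\mathbf1)$ belong to $\{0,1\}$. So the interior of $J$ contains neither $0$ nor $1$. It does contain $\tau\in(0,1)$, and therefore $J\subseteq[0,1]$.

Since $F_{S'}$ vanishes at a vertex, $F_S$ vanishes somewhere on $J^N$. Thus $J\not\subset(0,1)$. Flipping both models replaces $J$ by $1-J$, so we may assume $a=0$ and $0<b\le1$. If $b=1$, the models coincide. Otherwise, $S$ is a $b$-thinning of $S'$. This proves (i).

*Step 3: counting.* By (i) and Lemma 2, every model equivalent to a non-pure model is non-pure. Any two of these models that differ by more than a flip have opposite types. There are only two types, which proves (ii).

An increasing pure constraint is a $u$-thinning of itself for every $u$. Together with flipping, this proves (iii). ∎

### D. Proof of Theorem 2

Apply (2) with $L-\mathbb E_pL$ at position $j$ and $\phi$ at the other positions of $A$. This gives

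$$D(g)=c_A\sigma^{|A|-1}\operatorname{Cov}_p(L,\eta)=\frac{m_A}{\sigma}\operatorname{Cov}_p(L,\eta).$$

Substitute into (1). ∎

### E. Proof of Lemma 3

Give multilinear polynomials the Euclidean norm of their coefficients. The three-dimensional Lie group $\Gamma=\{(a,b,c):b\ne0,\ c>0\}$ acts on them by $F^\omega(t)=cF(a+bt)$. Its identity is $e=(0,1,1)$.

*Step 1: a stability property of orbits.* For non-pure $S$ and any constraint $S'$, we claim that some $M\ge1$ has the following property:

> (P) If $\omega'\in\Gamma$ and $\Delta:=\|F_{S'}^{\omega'}-F_S\|\le1/M$, then $F_{S'}^{\omega'}=F_S^{\omega}$ for some $\omega\in\Gamma$ with $\|\omega-e\|\le M\Delta$.

No $\omega\ne e$ close to $e$ fixes $F_S$. Otherwise, a nonconstant posterior $\eta_0$ close to $1/2$ and the posterior $a+b\eta_0$ would contradict Theorem 1(ii). The stabilizer is thus discrete. Consequently $\omega\mapsto F_S^\omega$ is an immersion, and the orbit $O$ of $F_S$ has dimension three.

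The orbit $O'$ of $F_{S'}$ is semialgebraic and has dimension at most three. For a nonempty semialgebraic set $X$, we have $\dim\operatorname{cl}X=\dim X$ and $\dim(\operatorname{cl}X\setminus X)<\dim X$ [16, Section 2.8]. Hence

$$B=\operatorname{cl}(\operatorname{cl}O'\setminus O')$$

has dimension at most two. It is $\Gamma$-invariant, so it is disjoint from $O$.

If $O'\neq O$, it follows that $F_S\notin\operatorname{cl}O'$. Then (P) holds vacuously for large $M$.

If $O'=O$, then $O=\operatorname{cl}O\setminus B$ is locally compact. A continuous transitive action of a second countable locally compact group on a locally compact Hausdorff space has open orbit maps [17, Chapter II, Theorem 3.2]. Choose a neighborhood of $e$ on which the immersion is bi-Lipschitz. Its image contains every point of $O$ sufficiently close to $F_S$. This proves (P).

*Step 2: the size of the constant.* After squaring norms, (P) is a first-order statement about $M$ with six quantified real variables. It involves a bounded number of integer polynomials, whose degrees and coefficient bit lengths are $O(N)$.

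For a fixed number of variables, quantifier elimination increases degrees and bit lengths only polynomially [18, Chapter 14]. The valid values of $M\geq1$ form a nonempty half-line. Its endpoint is either $1$ or a root of a nonzero integer polynomial with coefficient bit length $N^{O(1)}$. By Cauchy's root bound, one constant $M_N\le2^{N^{O(1)}}$ works for all $S,S'$. Set $K_N=6\cdot3^NM_N$.

*Step 3: application to moments.* By (5) and (7),

$$\varepsilon/\mu\le\zeta/4,\qquad\zeta\le|\sigma|\le1/4.\tag{10}$$

In particular $\mu>2\varepsilon$, so $\sigma'\ne0$. Put $\lambda(t)=\tau'+\sigma'(t-\tau)/\sigma$ and $G(t)=(Z/Z')F_{S'}(\lambda(t))$. Then

$$G(t)-F_S(t)=Z\sum_A(m'_A-m_A)\prod_{j\in A}\frac{t_j-\tau}{\sigma}.$$

Thus $\|G-F_S\|\le2\varepsilon(3/|\sigma|)^N=\zeta/(3M_N)$. By (P), $G(t)=cF_S(a+bt)$ with $|a|+|b-1|\le\zeta$.

Since $\zeta\le\tau(1-\tau)$, both $a+b\tau$ and $\lambda(\tau)=\tau'$ lie in $(0,1)$. Take a nonconstant function $\eta_0$ uniformly close to $\tau$. The posteriors $a+b\eta_0$ and $\lambda(\eta_0)$, with constraints $S$ and $S'$, define equivalent models.

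By Theorem 1(ii), after a possible flip, $S'=S$ and $\lambda(t)=a+bt$. Therefore $\tau'=a+b\tau$ and $\sigma'/\sigma=b$, which gives the two bounds. ∎

### F. Proof of Theorem 3

Write $\varepsilon_0=\varepsilon_b+N\varepsilon_u$, where $\varepsilon_b$ and $\varepsilon_u$ are the two square roots in its definition. Put $r_b=2\rho C_{\mathcal G}/\sqrt{n_b}$ and $r_u=2\rho C_{\mathcal G}/\sqrt{n_u}$.

Hoeffding's inequality and the Rademacher bound with contraction [19] give the following, simultaneously for $y\in\{0,1\}$ and all nonempty $A$ with $j=\min A$:

$$|\widehat{\mathbb E}_u\psi-\mathbb E_p\psi|\le\varepsilon_u,\qquad\Big|\widehat{\mathbb E}_b\prod_{i\in A}\phi(x_i)-m_A\Big|\le\varepsilon_b,$$

$$\sup_g|(\widehat{\mathbb E}_u-\mathbb E_p)\ell_y|\le r_u+C_\ell\varepsilon_u,\qquad\sup_g|(\widehat{\mathbb E}_b-\mathbb E_{p_n})[w\ell_y(x_j)]|\le r_b+C_\ell\varepsilon_b.$$

The respective failure probabilities are at most $\delta/8$, $\delta/8$, $\delta/4$ and $\delta/4$. The last bound uses $|w|\le1$ and only the independence of different tuples.

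Work on this event. Replacing $\phi$ by $\hat\phi$ changes each product by at most $N\varepsilon_u$. Hence $|\hat m_A-m_A|\le\varepsilon$ for all $A$, and the true parameter is feasible in Step 2 of the algorithm. After possibly flipping the true model, Lemma 3 gives

$$\hat S=S,\qquad|\hat\tau-\tau|\le\zeta,\qquad|\hat\sigma/\sigma-1|\le\zeta.$$

A flip requires $\bar S=\hat S\in\mathcal C$.

For the selected $A$, (10) gives $|\hat m_A|\ge15\mu/16$ and $m_A\ne0$. It follows that

$$\Big|\frac{\hat\sigma}{\hat m_A}\Big|\le\frac43\kappa,\qquad\Big|\frac{\hat\sigma m_A}{\sigma\hat m_A}-1\Big|\le\zeta+\frac54\cdot\frac4{15}\zeta=\frac43\zeta.$$

The two terms of $D$ are estimated with errors at most $2r_b+3C_\ell\varepsilon$ and $2r_u+3C_\ell\varepsilon$. The first term of (6) has error at most $r_u+C_\ell(\varepsilon+\zeta)$. Also, $|(\sigma/m_A)D|=|\operatorname{Cov}_p(L,\eta)|\le C_\ell/2$. Combining these bounds,

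$$\sup_g|\widehat R(g)-R(g)|\le r_u+\frac83\kappa(r_b+r_u)+C_\ell\Big(\varepsilon+8\kappa\varepsilon+\frac53\zeta\Big).$$

Since $\mu\le1$, (10) gives $\varepsilon\le\zeta/4$ and $\kappa\varepsilon\le\zeta/16$. The last term is therefore at most $5C_\ell\zeta/2$. The excess risk is at most twice the uniform error, which proves (8).

A perturbation of size $\xi$ changes the tuple expectations above by at most $2\xi$ and $2C_\ell\xi$. The enlarged tolerance absorbs both changes. ∎

### G. Proof of Lemma 4

The centered probes have Rademacher complexity at most $(C_\Psi+1)/\sqrt n$. A product of at most $N$ coordinates is $\sqrt N$-Lipschitz on $[-1,1]^N$.

By vector contraction [20], composing with a $\lambda$-Lipschitz function gives complexity at most $\sqrt2\lambda$ times the sum of the coordinate complexities. Each product class thus has complexity at most $\sqrt2N^{3/2}(C_\Psi+1)/\sqrt n$. Empirical centering adds at most $N\sup_\Psi|\widehat{\mathbb E}_u\psi-\mathbb E_p\psi|$ to the error. The Rademacher bound and a union bound over $A$ give

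$$\sup_{\psi,A}|\hat m_A(\psi)-m_A(\psi)|\le\varepsilon_1$$

with probability at least $1-\delta$, for a suitable $C$.

The function $\Lambda(v)=\max_{A\ne\emptyset}|c_A|v^{|A|}$ is continuous and strictly increasing, and $\mu(\psi)=\Lambda(|\sigma(\psi)|)$. Hence

$$\Lambda(|\sigma(\hat\psi)|)\ge\Lambda(\gamma)-2\varepsilon_1\ge\Lambda(\gamma)/2\ge\Lambda(\gamma/2).\qquad∎$$

### H. Proof of Theorem 4

(i) For a sufficiently large absolute constant $C'$, put

$$\varepsilon=C'N^{3/2}\sqrt{(d+\ln(2/\delta))/n},\qquad s=(K_N\varepsilon)^{1/(N+1)}.$$

We prove excess risk $O(s)$, so we may assume $s<1$. Then $\varepsilon\le s$. A VC class has $C_{\mathcal G}=O(\sqrt d)$.

Select a probe from $\Psi=\mathcal G$ on half of each sample. Run Algorithm 1 on the other halves. Return its output if $|\hat\sigma|\ge2s$, and otherwise return a classifier $g_0$ maximizing $\widehat{\mathbb E}_ug$. The concentration events of Appendices F and G need no separation assumption. We work on their intersection, allowing failure probability $\delta/2$ for each.

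Suppose $|\hat\sigma|\ge2s$. Since $\hat S$ is not pure, Lemma 3 applies with the fitted parameter in the first role. It yields $|\sigma|\ge3|\hat\sigma|/4\ge s$. Thus (7) holds with $\zeta\le s$, and (8) is $O(\kappa\varepsilon+\varepsilon+\zeta)=O(s)$.

Suppose instead that $|\hat\sigma|<2s$. We claim that $\gamma<6s$. Otherwise, (5) gives $\sup_\Psi\mu\ge s^N\ge K_N\varepsilon\ge4\varepsilon$. Lemma 4 then gives $|\sigma|\ge3s$, and Lemma 3 gives $|\hat\sigma|\ge9s/4$, a contradiction. For the zero-one loss,

$$R(g)=\tau-(2\tau-1)\mathbb E_pg-2\operatorname{Cov}_p(g,\eta).$$

Since $\tau\ge1/2$, the excess risk of $g_0$ is at most $O(\varepsilon)+4\gamma=O(s)$.

(ii) Let $p$ be uniform on two points. If the constraint fixes labels to $1$, use the equivalent posteriors $(1,0.7)$ and $(0.6,0.42)$. If it fixes labels to $0$, use $(1,0.2)$ and $(1,0.6)$. All four priors exceed $1/2$.

In each pair, the optimal labels at the second point are opposite. The costs of an error there are $(a,b)=(0.2,0.08)$ and $(0.3,0.1)$, respectively. The learner has the same output distribution under both members of a pair. One of its expected excess risks is therefore at least $ab/(a+b)>1/20$. ∎

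### I. Proof of Theorem 5

Take $\eta_\pm(x)=(1\pm\theta)(1/2+sx)$. Then

$$\tau_\pm=(1\pm\theta)(1+s)/2\ge1/2,\qquad\sigma_\pm=(1\pm\theta)s/4\ge s/5.$$

We have $F_S(t)=t_1\big(1+\prod_{j\ge2}(1-2t_j)\big)/2$, and $\eta_\pm/\tau_\pm$ does not depend on the sign. So both models have the same $p_+$. With respect to $p_+\otimes p^{\otimes(N-1)}$, their tuple densities are

$$r_\pm=\frac{1+\Pi_\pm}{1+\mathbb E\Pi_\pm},\qquad\Pi_\pm=\prod_{j\ge2}(1-2\eta_\pm(x_j)).$$

Each factor of $\Pi_\pm$ has absolute value at most $3s$, and corresponding factors differ by at most $2.4\theta$. Therefore $|\Pi_\pm|\le0.09$ and $|\Pi_+-\Pi_-|\le2.4N(3s)^{N-2}\theta$. It follows that $r_-\ge0.8$ and $|r_+-r_-|\le6N(3s)^{N-2}\theta$.

Bounding Kullback–Leibler divergence by chi-square divergence, the divergence between the two samples is at most

$$45\,n_bN^2(3s)^{2N-4}\theta^2\le0.45.$$

By Pinsker's inequality, their total variation distance is below $1/2$. The optimal labels at $x=0$ are opposite, so one of the two error probabilities is at least $1/4$. An error there costs $\theta/2$, giving $\theta/8$.

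Finally, take $s=n_b^{-1/(2N-2)}/10$. The second term in the definition of $\theta$ becomes $3s(10/3)^{N-1}/(10N)\ge s/2$, so $\theta=s/2$. ∎

### J. Proof of Corollaries 3–6

*Ambiguity.* Neither member of a thinning pair contains $\mathbf0$. In Cases 1 and 2, both $S$ and $\bar S$ contain $\mathbf 0$, so these models are unambiguous.

The odd-parity constraint has extension $\frac12\big(1-\prod_j(1-2t_j)\big)$. It is therefore a $1/2$-thinning of the constraint in Case 4, and Theorem 1 gives the claim there.

In Case 3, $S=\bar S$ is not increasing, and its upward closure is the constraint in Case 4. By Lemma 2, it belongs to a thinning pair only if it is odd parity. This fails for $N\ge3$.

*Moment formulas.* In Case 1, put $H=\sum_{k=0}^{N-2}\tau^k\bar\tau^{N-2-k}$. Differentiating $F_S$ gives $Zc_{\{1\}}=\tau H$ and $Zc_{\{N\}}=-\bar\tau H$. The other cases give:

| Case | $Z$ | $Zc_{\{1\}}$ | $Zc_{\{1,2\}}$ |
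|---|---|---|---|
| 2 | $\tau^N+\bar\tau^N$ | $\tau^{N-1}-\bar\tau^{N-1}$ | $\tau^{N-2}+\bar\tau^{N-2}$ |
| 3 | $1-\tau^N-\bar\tau^N$ | $\bar\tau^{N-1}-\tau^{N-1}$ | $-\tau^{N-2}-\bar\tau^{N-2}$ |
| 4 | $1-\bar\tau^N$ | $\bar\tau^{N-1}$ | $-\bar\tau^{N-2}$ |

Substitution in (4) proves the formulas, since $\sigma$ cancels.

For monotonicity, take $\tau\ge1/2$. In Case 2, the numerator increases and the denominator does not. In Case 3, the ratio equals

$$(\tau^{N-1}-\bar\tau^{N-1})\cdot\Big(\tau-1+\frac{\tau^{N-2}}{\tau^{N-2}+\bar\tau^{N-2}}\Big)\cdot\frac1Z.$$

All three factors are nonnegative and increasing. ∎

### K. Proof of Theorem 6

Put $q=(q_0,q_1)=((1-\eta)p,\eta p)$. These measures span a two-dimensional space $V$. Define the multilinear form

$$P_S(v_1,\dots,v_N)=\sum_{y\in S}\prod_jv_{j,y_j},\qquad v_j=(v_{j,0},v_{j,1}).$$

Its coefficients are those of $Zp_n=\sum_{y\in S}q_{y_1}\otimes\dots\otimes q_{y_N}$.

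(i) Let a second model have the same $p_n$, with measures $q'$ spanning $V'$. If $V'\ne V$, then $p_n\in(V\cap V')^{\otimes N}$ is a multiple of a tensor power. In that case $f_S$ has only one root, contrary to assumption.

Hence $q'=Tq$ for an invertible real matrix $T$. Linear independence gives

$$P_{S'}(Tv_1,\dots,Tv_N)=cP_S(v_1,\dots,v_N),\qquad c>0.\tag{11}$$

The matrix $T$ acts on odds $r=v_{j,1}/v_{j,0}$ by a real Möbius map $\varphi$. This map determines $q'$, because its total mass is one. By (11), $\varphi$ maps the roots of $f_S$ onto those of $f_{S'}$. Three values determine a Möbius map, and there are finitely many $S'$. This proves (i).

(ii) The four polynomials are

$$1+r+\dots+r^N,\qquad1+r^N,\qquad(1+r)^N-1-r^N,\qquad(1+r)^N-1.$$

Each has at least three distinct roots for $N\ge3$. So $\varphi$ belongs to the finite group $\mathcal H$ of real Möbius maps preserving these roots. It also maps some positive number to a positive number, since it maps the prior odds of one model to those of the other.

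*Case 1.* We can write

$$P_S=(v_{1,0}+v_{1,1})v_{2,0}\prod_{j\ge3}v_{j,0}+v_{1,1}v_{2,1}Q(v_3,\dots,v_N),$$

where $Q$ is the form of the same ordering constraint on the remaining positions. It is not proportional to $\prod_{j\ge3}v_{j,0}$. Thus $P_S$ vanishes identically in $v_3,\dots,v_N$ exactly when the first two odds are $(0,\infty)$ or $(-1,0)$.

By (11), $\varphi$ permutes these two ordered pairs. Exchanging them would require both $\varphi(0)=-1$ and $\varphi(0)=\infty$. So $\varphi$ fixes $0,\infty,-1$ and is the identity.

*Cases 2 and 4.* Use the coordinate $w=r$ in Case 2 and $w=1+r$ in Case 4. The roots lie on the unit circle. Hence $\mathcal H$ preserves this circle, and also its real points $\{\pm1\}$.

The subgroup fixing both points is conjugate to a finite group of real scalings, so it has at most two elements. These are $w$ and $1/w$. For even $N$, the other coset is $\{-w,-1/w\}$. For odd $N$, exactly one of $\pm1$ is a root, so there is no other coset.

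In Case 2, positivity leaves $w$ and $1/w$, which are the identity and the flip. In Case 4, only the identity maps a point of $(1,\infty)$ into $(1,\infty)$.

*Case 3.* The interval $(0,\infty)$ is an arc between consecutive real roots. The map $\varphi$ permutes such arcs, so positivity forces it to preserve this one. Thus $\varphi(r)=\lambda r$ or $\lambda/r$ with $\lambda>0$. Since $\mathcal H$ is finite and contains $1/r$, we have $\lambda=1$.

(iii) Write $P_S(v,v')=B(v,v')+\beta\det(v,v')$, with $B$ symmetric. If $B$ is degenerate, then $S=\{(0,0)\}$ or $S=\{(1,1)\}$, and Theorem 1(iii) applies.

Otherwise, the isometries of $B$ with determinant one contain a one-parameter group, which preserves $P_S$. For $T$ close to the identity, $Tq$ remains positive because $\eta$ is bounded away from $0$ and $1$. After normalization, it defines a model with the same $S$ and $p_n$.

For $T\ne I$ close to the identity, every eigenvector $v$ satisfies $B(v,v)=0$. So the fixed points of $\varphi$ are roots of $f_S$, and none is a finite positive number. The prior therefore varies over an interval. ∎
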